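# The Augmentation Needed for Consistent Updates of Routing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Oversubscribing links makes consistent network updates easier. Henzinger, Paz, Pourdamghani and Schmid showed that if every flow has its own forwarding rules, then doubling the capacities makes any loop-free schedule congestion-free. This paper asks what replaces the factor 2 when rules depend only on the destination, so that flows that meet must continue together. We consider the update of one feasible routing tree to another, where each node changes its rule once and packets are not tagged. We prove that the worst-case factor for $k$ sources is $\Theta((k/\log k)^{2/3})$. The upper bound comes with a polynomial-time algorithm, and the lower bound holds on acyclic networks with $O(k)$ nodes. For equal demands, the factor is $\Theta(\sqrt k)$. In contrast, for a single destination, adding the largest capacity to every link always suffices. Finally, we give acyclic networks with unit demands and capacities on which augmentation $\alpha$ forces at least $k/\alpha$ rounds.

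## 1 Introduction

Networks change their routes in response to failures, maintenance and shifts in demand. Switches apply these changes asynchronously, so the network passes through configurations that mix old and new rules. Such a configuration may contain a loop or overload a link, even if the old and the new routing are both safe.

Henzinger et al. [9] proposed to tolerate a bounded overload, which they call *augmentation*. Their analysis starts from a universal guarantee: every schedule fits if capacities are doubled, or if they are raised by the largest capacity $C_{\max}$ [9, Theorem 1]. The reason is that rules in their model match on both source and terminal. A flow can then only use links of its own old or new path.

This paper is motivated by the fact that conventional IP forwarding matches on the destination alone. The routes to a destination form a tree, and a node that changes its rule redirects all traffic that reaches it. A flow can thus be carried onto links that lie on neither of its two paths. We ask:

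> *How much augmentation guarantees that one feasible routing tree can be updated to another?*

### 1.1 Our Contributions

We answer this question up to a constant factor, for updates without tags or temporary rules. With $k$ sources, multiplicative augmentation
$$\Theta\big((k/\log k)^{2/3}\big)$$
is sufficient, and it is necessary in the worst case. The upper bound extends to any number of destinations with separate rules. To our knowledge, no worst-case bounds of this kind were known.

We also determine how the answer depends on the ratio $\Delta$ between the largest and smallest demand. It is $\Theta(\sqrt k)$ for equal demands. It then grows as $\sqrt k\,\Delta^{1/4}$, up to a factor $O(\sqrt{\log 2\Delta})$, until it reaches the bound above.

The additive guarantee of [9] survives in part: for one destination, *some* schedule fits with additive augmentation $C_{\max}$. Hence a factor 2 suffices if capacities are uniform. Even there, speed remains an issue far beyond the factor 2, as augmentation $\alpha$ can force $k/\alpha$ rounds.

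### 1.2 Organization

§2 defines the model, and §3 states our bounds. §4 presents the algorithms and proves the upper bounds. §5 discusses related work, and §6 concludes. The two longer lower-bound proofs are in Appendix A.

## 2 Modelling Updates of Routing Trees

A network is a directed graph with link capacities $c_e\ge 0$, and $C_{\max}=\max_e c_e$. It has a destination $t$ and a set $V$ of $n$ other nodes. Node $v$ sends a demand $d_v\ge0$ to $t$, and we write $d(S)=\sum_{v\in S}d_v$. The $k$ nodes with positive demand are the *sources*. The *spread* is the ratio between the largest and the smallest positive demand.

We are given two spanning trees directed towards $t$: the old tree $T_0$ and the new tree $T_1$. We call $s\in\{0,1\}$ a *side*, and write $p_s(v)$ for the next hop of $v$ in $T_s$. The two next hops may coincide. A *configuration* selects one of them at each node.

An *update schedule* is an ordered partition of $V$ into *rounds*. In its round, node $v$ changes from $p_0(v)$ to $p_1(v)$. Updates within a round happen in any order. A configuration is therefore *reachable* if its updated nodes consist of some initial rounds and an arbitrary subset of the next round.

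### 2.1 Loop Freedom

A configuration is *loop-free* if it has no directed cycle. Every node then has a unique *route* to $t$. An instance is *acyclic* if $T_0\cup T_1$ has no directed cycle, in which case all configurations are loop-free.

### 2.2 Congestion Freedom

In a loop-free configuration, the *load* of a node $v$ is the total demand of the sources whose routes contain $v$. This is also the load on the link that $v$ currently uses. Let $w_s(v)$ be the load of $v$ in $T_s$. Note that $w_s$ does not decrease along $T_s$. We assume that both trees are feasible, that is, $w_s(v)\le c_{(v,p_s(v))}$ for all $v$ and $s$.

**Definition 1 (Valid schedule).** A schedule is *$(\times\alpha)$-valid* if every reachable configuration is loop-free and puts load at most $\alpha c_e$ on each link $e$. It is *$(+\beta)$-valid* if the same holds with the bound $c_e+\beta$.

In [9], a link is charged for all traffic that may use it at some point in a round. Our results hold under that convention too. It is at least as strict as ours, so the lower bounds carry over. Our algorithms update one node per round, and then the two conventions agree.

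## 3 Theoretical Analysis

Let $\alpha^*(k,\Delta)$ be the infimum of all $\alpha$ such that every instance with at most $k$ sources and spread at most $\Delta$ has a $(\times\alpha)$-valid schedule. Let $\alpha^*(k)$ be the same quantity with no restriction on the spread.

### 3.1 Upper Bounds

**Theorem 1.** *Every instance with $k\ge2$ sources has a $(\times\alpha)$-valid schedule with $\alpha=O((k/\log k)^{2/3})$. If the spread is at most $\Delta$, there is also one with $\alpha=3\sqrt k\,\Delta^{1/4}+4$.*

**Theorem 2.** *Every instance has a $(+C_{\max})$-valid schedule.*

Both theorems are proved in §4. The schedules can be computed in polynomial time and have $n$ rounds. In the worst case, loop freedom alone requires $\Omega(n)$ rounds [12].

**Corollary 3.** *Suppose that several destinations share a network, each with its own rules and at most $k$ sources. If the total old load and the total new load are both feasible, then there is an $n$-round $(\times O((k/\log k)^{2/3}))$-valid schedule.*

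*Proof.* Let $a_e^t$ and $b_e^t$ be the old and new load of destination $t$ on link $e$. Apply Theorem 1 to each $t$ with capacities $\max\{a_e^t,b_e^t\}$, and run the schedules in parallel. The load on $e$ is at most $\alpha\sum_t(a_e^t+b_e^t)\le2\alpha c_e$. ∎

### 3.2 Lower Bounds

We start with an example that already rules out any constant factor.

**Proposition 4.** *For every integer $\alpha\ge1$, there is an acyclic instance with $8\alpha^2+4\alpha$ sources of unit demand that has no $(\times\alpha)$-valid schedule.*

*Proof.* Take two paths $O\subseteq T_0$ and $N\subseteq T_1$ of capacity $4\alpha$ that meet only at $t$. Each consists of a head, $8\alpha^2$ crossing nodes, a tail, and $t$. Heads and tails have the same next hop in both trees.

A set $F$ of $4\alpha$ sources points to the head of $O$ in $T_0$ and to the head of $N$ in $T_1$. Each of the other $8\alpha^2$ sources owns one crossing node on each path. Its old route goes to its crossing node on $N$ and then directly to $t$. Its new route does the same through $O$. These links have capacity 1, as do the links out of $F$.

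Consider a moment when exactly half of $F$ is updated. Both heads have load $2\alpha$, which no link of capacity 1 can carry. So all crossing nodes forward along $O$ or $N$. All traffic then reaches the two tails, and it exceeds their combined augmented capacity $8\alpha^2$. ∎

Demands of different sizes give a stronger bound.

**Theorem 5.** *Let $h=2^\ell$ for an integer $\ell\ge1$, and let $\alpha\ge h^2$ be a multiple of $h$. There is an acyclic instance with $k\le250\,\ell\alpha^2/h$ sources, $O(k)$ nodes and spread $h^2$ that has no $(\times\alpha)$-valid schedule.*

The proof is in Appendix A.1. It uses gadgets at $\ell+1$ scales. Each gadget restricts the order in which groups of sources are updated, and no order satisfies all the restrictions.

**Corollary 6.** *We have $\alpha^*(k)=\Theta((k/\log k)^{2/3})$ and $\alpha^*(k,1)=\Theta(\sqrt k)$. For all $\Delta\ge1$, the smaller of the two bounds in Theorem 1 exceeds $\alpha^*(k,\Delta)$ by a factor of at most $O(\sqrt{\log 2\Delta})$.*

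*Proof.* We may assume that $k$ is large. Proposition 4 covers $\Delta<4$.

Otherwise, let $h=2^\ell$ be maximal subject to $h^2\le\Delta$ and $250\,\ell h^3\le k$. Let $\alpha$ be the largest multiple of $h$ with $250\,\ell\alpha^2/h\le k$. Then $\alpha\ge h^2$ and $\alpha=\Omega(\sqrt{kh/\ell})$, and Theorem 5 gives $\alpha^*(k,\Delta)\ge\alpha$.

If doubling $h$ violates the second constraint, then $\alpha\ge h^2=\Omega((k/\log k)^{2/3})$. This is always the case when $\Delta\ge k^{2/3}$. If not, then $h>\sqrt\Delta/2$, and $\alpha=\Omega(\sqrt k\,\Delta^{1/4}/\sqrt{\log\Delta})$. ∎

Our last result concerns speed. Its proof is in Appendix A.2.

**Theorem 7.** *For every $k$, there is an acyclic instance with $k$ sources, $O(k^2)$ nodes, and unit demands and capacities, on which every $(\times\alpha)$-valid schedule has at least $k/\alpha$ rounds.*

By Theorem 2, this instance has a valid schedule for every $\alpha\ge2$.

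## 4 Algorithms

Updating the nodes outwards from $t$ along the new tree is a standard way to avoid loops [13, 16]. The same procedure can be run backwards in time, starting from $T_1$ and moving outwards along the old tree. Our algorithms interleave the two and build the schedule from both ends.

### 4.1 Growing a Middle Tree

We maintain a set $X$ of *attached* nodes, initially empty, and write $U=V\setminus X$. A node $v\in U$ can be *attached on side $s$* if $p_s(v)\in X\cup\{t\}$. This fixes $p_s(v)$ as its next hop. The fixed hops form a tree on $X\cup\{t\}$, and *ancestors* always refer to this tree.

Let $C^s$ be the configuration in which the nodes of $X$ use their fixed hops and the nodes of $U$ use $p_s$. It is loop-free, because every route follows $T_s$ until it enters $X\cup\{t\}$ and then follows fixed hops. Let $L^s(v)$ be the load of $v$ in $C^s$.

**Lemma 8.**

1. *If $v\in U$, then $L^s(v)\le w_s(v)$ for both sides $s$.*
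2. *Attaching $v$ on side $s$ does not change $C^s$. In $C^{1-s}$, loads increase only at proper ancestors of $v$, and by at most $w_{1-s}(v)$.*
3. *Suppose that at some moment $u\in X$ and $\min\{L^0(u),L^1(u)\}+d(U)\le B$. Then both loads of $u$ are at most $B$ from that moment on.*
4. *Attaching all nodes yields a schedule with one node per round. Its reachable configurations are the configurations $C^0$ and $C^1$ that occur during the process.*

*Proof.* (1) A route that reaches $v\in U$ has used only links of $T_s$.

(2) In $C^{1-s}$, only the hop of $v$ changes. This moves $L^{1-s}(v)\le w_{1-s}(v)$ units of traffic onto the ancestors of $v$.

(3) The routes of the sources in $X$ are the same in both configurations and never change again. They contribute at most $\min\{L^0(u),L^1(u)\}$ to the load of $u$. The other sources contribute at most $d(U)$.

(4) First update the nodes attached on side 1, in order of attachment. This runs through the configurations $C^0$, from $T_0$ to the final tree of fixed hops. Then update the nodes attached on side 0, in reverse order. This runs backwards through the configurations $C^1$ and ends at $T_1$. ∎

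By parts 1 and 4, it suffices to bound the two loads of every attached node. We use two procedures.

**Procedure Clear$(s,\theta)$.** Attach on side $s$ all $v\in U$ with $w_s(v)\ge\theta$, in order of increasing depth in $T_s$. This is possible because $w_s$ does not decrease along $T_s$.

**Procedure Balance$(s,\theta,\lambda)$**, for $\lambda\ge1$. Call $u\in X$ *saturated* if currently $L^{1-s}(u)>\lambda L^s(u)$. For as long as possible, attach on side $s$ a node $v\in U$ such that

- $w_s(v)\ge\theta$,
- $p_s(v)\in X\cup\{t\}$, and
- the route from $p_s(v)$ to $t$ contains no saturated node.

Let $\mu(\theta)$ be the total demand of the sources whose demand is less than $\theta$.

**Lemma 9.** *Suppose that $w_{1-s}(v)\le\Pi$ for all $v\in U$ when Balance$(s,\theta,\lambda)$ starts.*

1. *The loads $L^s$ do not change. Whenever a node $u$ is attached or $L^{1-s}(u)$ increases, afterwards $L^{1-s}(u)\le\lambda L^s(u)+\Pi$.*
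2. *At the end, let $H$ be the set of sources in $U$ with demand at least $\theta$. Then $H=\emptyset$ or $d(U)>\lambda\,d(H)$. In particular, $d(U)\le2\mu(\theta)$ if $\lambda=2$.*

*Proof.* (1) A newly attached node has $L^{1-s}\le\Pi$. Loads increase only at its proper ancestors, by at most $\Pi$, and these were not saturated.

(2) Suppose that $H\neq\emptyset$. For $x\in H$, let $v$ be the last node of $U$ on the route of $x$ in $C^s$. Then $w_s(v)\ge d_x\ge\theta$. Since $v$ cannot be attached, this route contains a saturated node.

Let $M$ be the set of saturated nodes that have no saturated proper ancestor. In $C^s$, the route of every $x\in H$ meets $M$. In either configuration, any route meets $M$ at most once. Let $D$ be the total demand of the sources in $X$ whose routes meet $M$. Then
$$D+d(U)\ \ge\ \sum_{u\in M}L^{1-s}(u)\ >\ \lambda\sum_{u\in M}L^s(u)\ \ge\ \lambda\,(D+d(H)).$$
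Hence $d(U)>\lambda\,d(H)$. The last claim follows from $d(U)\le d(H)+\mu(\theta)$. ∎

*Proof of Theorem 2.* Run Balance$(1,0,1)$, and apply Lemma 9 with $\Pi=C_{\max}$. Throughout, $C^1=T_1$, and every attached node $u$ has $L^0(u)\le w_1(u)+C_{\max}$. At the end $d(H)=d(U)$, so $H$ is empty and $U$ contains no source. Clear$(1,0)$ attaches the remaining nodes without moving any traffic. ∎

### 4.2 Algorithm for Multiplicative Augmentation

The error $\Pi$ in Lemma 9 is acceptable only on links that are not much thinner than $\Pi$. We therefore proceed from large loads to small ones. In each stage, Balance makes the unattached demand small. Clear can then safely attach all nodes that are heavy on the current side. This lowers $\Pi$ for the next stage, which works on the *other* side.

**Algorithm Alternate.** Given $\gamma\ge1$ and thresholds $\theta_0\ge\dots\ge\theta_m>0$, run stages $i=0,\dots,m$. Stage $i$ uses the side $s=i\bmod2$ and has two steps:

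1. Run Balance$(s,\theta_i,2)$.
2. If $i<m$, run Clear$(s,\gamma\theta_{i+1})$.

After the last stage, run Clear$(1,0)$.

**Lemma 10.** *Suppose that $d(V)\le\gamma\theta_0$, that $\mu(\theta_m)=0$, and that for all $i<m$,*
$$\mu(\theta_i)\le\gamma^2\theta_{i+1}\qquad\text{and}\qquad\mu(\theta_{i+1})\le\gamma\theta_i .$$
*Then Alternate yields a $(\times(3\gamma+4))$-valid schedule.*

*Proof.* Lemma 9 applies in stage $i$ with $\Pi=\gamma\theta_i$. For $i=0$ this holds because $d(V)\le\gamma\theta_0$. For $i>0$ it holds because the preceding Clear ran on the opposite side. So $d(U)\le2\mu(\theta_i)$ after the Balance step of stage $i$. In particular, the final Clear moves no traffic.

Let $u$ be attached in stage $i$ on side $s$, and put $\kappa=w_s(u)$. The fixed link of $u$ has capacity at least $\kappa$. By Lemma 8, $L^s(u)\le\kappa$ throughout stage $i$. If Balance attaches $u$, then $\kappa\ge\theta_i$, and until that step ends,
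$$L^{1-s}(u)\le2\kappa+\gamma\theta_i\le(\gamma+2)\kappa. \tag{1}$$
This settles $i=m$. For $i<m$ there are two cases.

*Case 1: $\kappa\ge\gamma\theta_{i+1}$.* This includes all nodes attached by Clear. Apply Lemma 8(3) at the end of Balance or when $u$ is attached, whichever is later. From then on, both loads of $u$ are at most
$$\kappa+2\mu(\theta_i)\le\kappa+2\gamma^2\theta_{i+1}\le(2\gamma+1)\kappa .$$

*Case 2: $\kappa<\gamma\theta_{i+1}$.* Then Balance attached $u$. We claim that the Clear step of stage $i$ attaches no descendant $v$ of $u$. Otherwise, all nodes on the route from $v$ to $u$ would have been attached in stage $i$, and so on side $s$. This would give $\kappa\ge w_s(v)\ge\gamma\theta_{i+1}$. Hence (1) still holds at the end of stage $i$.

The Balance step of stage $i+1$ works on side $1-s$, so it does not change $L^{1-s}(u)$. By Lemma 9(1), it keeps
$$L^s(u)\le2(\gamma+2)\kappa+\gamma\theta_{i+1}\le(3\gamma+4)\kappa .$$
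After that step, Lemma 8(3) bounds both loads of $u$ by
$$(\gamma+2)\kappa+2\mu(\theta_{i+1})\le(\gamma+2)\kappa+2\gamma\theta_i\le(3\gamma+2)\kappa .\qquad∎$$

With the simple estimate $\mu(\theta)\le k\theta$, the two conditions of Lemma 10 ask for $k/\gamma^2\le\theta_{i+1}/\theta_i\le\gamma/k$. This explains the exponent $2/3$. The standard device of shifting the thresholds saves the logarithmic factor.

*Proof of Theorem 1.* Let $\ell$ be the least positive integer with $\ell\,8^\ell\ge2k$. Put $g=2^\ell$ and $\gamma=g^2$. Then $g^3=O(k/\log k)$, so $\gamma=O((k/\log k)^{2/3})$. We have
$$\sum_{j\in\mathbb Z}\frac{\mu(2^j)}{2^j}=\sum_{x:\,d_x>0}\ \sum_{j:\,2^j>d_x}\frac{d_x}{2^j}\le2k .$$
So the terms in some residue class of $j$ modulo $\ell$ sum to at most $2k/\ell\le g^3$.

Let $\theta_0$ be the least power $2^j\ge d(V)$ with $j$ in this class, and put $\theta_{i+1}=\theta_i/g$. Stop at the first $\theta_m$ that is at most the smallest positive demand. Then $\mu(\theta_m)=0$, and
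$$\mu(\theta_i)\le g^3\theta_i=\gamma^2\theta_{i+1},\qquad\mu(\theta_{i+1})\le g^3\theta_{i+1}=\gamma\theta_i .$$
Lemma 10 gives the first bound. The number of stages is polynomial in the bit length of the demands, and we can try all $\ell$ classes.

For the second bound, scale the positive demands into $[1,\Delta]$. Put $\gamma=\sqrt k\,\Delta^{1/4}$ and $(\theta_0,\theta_1,\theta_2)=(\gamma\sqrt\Delta,\sqrt\Delta,1)$. Then
$$\mu(\theta_0)\le d(V)\le k\Delta=\gamma\theta_0=\gamma^2\theta_1,\qquad\mu(\theta_1)\le k\sqrt\Delta=\gamma^2\theta_2\le\gamma\theta_0,\qquad\mu(\theta_2)=0 .$$
So Lemma 10 applies again. ∎

## 5 Additional Related Work

The survey [6] gives an overview of consistent updates. The closest work is [9], from which we take the notions of additive and multiplicative augmentation. It treats flows with individual rules, as does the earlier work of Amiri et al. [1]. For splittable traffic, Hong et al. [11] trade spare capacity against the number of update steps. Packet tagging [14] keeps each packet on one of the two trees. It thus restores the factor 2, at the price of duplicate rules. Corollary 6 measures the worst-case cost of doing without it.

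Work on routing trees has mostly concerned loops. Loop-free orders appear in [8, 13, 16]. Minimizing the number of rounds is NP-hard [7], and Foerster [5] recently showed that even deciding whether two rounds suffice is NP-complete. Hock et al. [10] observed that ordered updates can temporarily increase link utilization, and reduced this effect by heuristic optimization of link costs.

Flows that must stay together once they meet are called *confluent* [3, 4]. That literature asks for one good tree, whereas we need a sequence of trees between two given ones. Our gadgets use the principle that crossing confluent routes must merge, which also underlies the grid-based hardness proofs of Shepherd and Vetta [15]. Brandt et al. [2] study migration to a single destination for splittable flows, where this obstacle does not arise.

## 6 Conclusion

Under destination-based forwarding, the augmentation that guarantees a consistent update grows from 2 to $\Theta((k/\log k)^{2/3})$. The lower bound holds on networks where loops cannot occur, so it is caused by the merging of traffic.

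Two questions remain. Our algorithms update one node per round, and it would be interesting to know how closely one can approach Theorem 7 on acyclic instances. It is also open how well the smallest augmentation of a *given* instance can be approximated.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 5

The sources are partitioned into *groups*. All sources in a group have the same demand.

**The trunk gadget.** A *trunk* has a side $s$ and three lists of groups: its *feeders*, its *front* groups and its *rear* groups. The trunk is a path in $T_s$ that consists of, in this order:

- a head;
- one *crossing node* for each source of each front group;
- one crossing node for each source of each rear group;
- a tail, followed by $t$.

The crossing nodes of each group are consecutive. The head and the tail have the same next hop in both trees.

In $T_s$, each source of a feeder points to the head, by a link whose capacity equals its demand. The capacity of every trunk link is the total demand of the feeders.

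A source that has crossing nodes on trunks of side $s$ has a *private path* in $T_{1-s}$. This path starts at the source, visits those crossing nodes, and then goes to $t$. Its capacity equals the demand of the source. Thus every crossing node chooses between a trunk link and a private link.

**Putting everything together.** For each *index* $i=0,\dots,\ell$, there is a trunk $N_i$ of side 1 and a trunk $O_i$ of side 0. Private paths visit trunks in increasing order of index. The groups are as follows, where $0\le i,j\le\ell$.

| Group | Number of sources | Demand of each | Role |
|---|---|---|---|
| $F_i$ | $4\alpha2^i$ | $1$ | feeds $N_i$ and $O_i$ |
| $Y_{ij}$, for $\lvert i-j\rvert\le1$ and $(i,j)\ne(\ell,\ell)$ | $16\alpha h$ | $2^{\min(i,j)}$ | front of $N_i$ and $O_j$ |
| $Z_i$ | $80\alpha^2/h$ | $h2^i$ | rear of $N_i$ and $O_i$, and of $N_{i-1}$ and $O_{i-1}$ if $i\ge1$ |
| $P$ | $16\alpha h$ | $1$ | front of $N_0$, feeds $N_\ell$ |
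| $Q$ | $16\alpha h$ | $1$ | front of $O_0$, feeds $O_\ell$ |

In addition, $Z_0$ is a front group of $N_\ell$ and $O_\ell$. We write $Y_{\ell\ell}=Z_0$.

Every node now has one next hop on each side, and both trees are feasible. Sources have no incoming links. Every other link moves forward on a trunk, goes to a trunk of higher index, or goes to $t$. So the instance is acyclic.

The demands range from $1$ to $h^2$. Since $\alpha h\le\alpha^2/h$, the number of sources is
$$k\le(8+48\ell+32)\,\alpha h+80(\ell+1)\,\alpha^2/h\le250\,\ell\alpha^2/h .$$
Each source has at most four crossing nodes, so there are $O(k)$ nodes.

The table shows that every trunk of index $i$ has the following properties.

- **(a)** Its capacity is at most $20\alpha2^i$, and each feeder has total demand at least $4\alpha2^i$.
- **(b)** Each front group has individual demands at most $2^i$ and total demand at least $8\alpha h2^i$. For $Y_{\ell\ell}=Z_0$, this uses $\alpha\ge h^2$.
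- **(c)** Each rear group has individual demands at most $2h2^i$ and total demand at least $80\alpha^22^i$.

**What a trunk forbids.** We say that a group *is on side $s$* if at least half of its sources use their next hop $p_s$.

**Lemma 11.** *Consider a configuration with load at most $\alpha c_e$ on each link $e$, and a trunk $K$ of side $s$. If some feeder of $K$ is on side $s$, then $K$ cannot have both a front group and a rear group on side $1-s$.*

*Proof.* Let $G$ be a front or rear group of $K$ that is on side $1-s$. We first show that at least $d(G)/4$ units of traffic enter $K$ through the private links of $G$.

The sources of $G$ send at least $d(G)/2$ into their private paths in $T_{1-s}$. Before reaching $K$, these paths cross at most one other trunk $K'$. If they do, then $G$ is a rear group of $K'$. Consider the block of crossing nodes of $G$ on $K'$. Traffic leaves this block either through the private links of $G$, which lead to $K$, or through a single trunk link. By (a) and (c) for $K'$, that trunk link carries at most $d(G)/4$. This proves the claim.

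Now suppose that the lemma fails, and let $i$ be the index of $K$. By (a), the head has load at least $2\alpha2^i$. By (b), a private link out of a front crossing node can carry at most $\alpha2^i$. By induction along $K$, all front crossing nodes therefore use their trunk links.

The claim and (b) now show that the load at the end of the front part exceeds $2\alpha h2^i$. By (c), this is more than a private link out of a rear crossing node can carry. So all rear crossing nodes use their trunk links as well. By the claim and (c), the load at the tail exceeds $20\alpha^22^i$. This contradicts (a). ∎

**No order satisfies all trunks.** Suppose that a $(\times\alpha)$-valid schedule exists, and execute it one node at a time. All groups have even size. Let $\tau(G)$ be the first step after which exactly half of $G$ is updated. These steps are distinct for distinct groups. We write $G\prec G'$, and say that $G$ *precedes* $G'$, if $\tau(G)<\tau(G')$.

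Right after step $\tau(G)$, the group $G$ is on both sides. Every group that precedes it is on side 1, and every group that follows it is on side 0. Lemma 11 therefore gives two rules.

- **(N)** A feeder of $N_i$ follows all front groups of $N_i$, or it follows all rear groups of $N_i$.
- **(O)** A feeder of $O_i$ precedes all front groups of $O_i$, or it precedes all rear groups of $O_i$.

The trunks $N_i$ and $O_i$ have the same rear groups. Call the index $i$ *early* if $F_i$ precedes one of them, and *late* if $F_i$ follows one of them. Every index is early or late. If $i$ is early, then by (N) all front groups of $N_i$ precede $F_i$. If $j$ is late, then by (O) all front groups of $O_j$ follow $F_j$. Hence
$$i\text{ early},\quad j\text{ late},\quad|i-j|\le1\qquad\Longrightarrow\qquad F_j\prec Y_{ij}\prec F_i. \tag{2}$$

Taking $i=j$ shows that no index is both early and late. So $F_i$ precedes all rear groups of index $i$ if $i$ is early, and follows all of them if $i$ is late.

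Adjacent indices $i$ and $j$ share a rear group $Z$. If $i$ were early and $j$ late, we would have $F_i\prec Z\prec F_j$, contrary to (2). So either all indices are early or all are late.

*All indices are early.* The group $P$ is a front group of $N_0$. The group $Z_0$ is a rear group of $N_0$ and a front group of $N_\ell$. Therefore
$$P\prec F_0\prec Z_0\prec F_\ell\prec Z_\ell .$$
But $P$ feeds $N_\ell$, and it precedes both the front group $Z_0$ and the rear group $Z_\ell$. This violates (N).

*All indices are late.* In the same way,
$$Z_\ell\prec F_\ell\prec Z_0\prec F_0\prec Q .$$
But $Q$ feeds $O_\ell$, and it follows both the front group $Z_0$ and the rear group $Z_\ell$. This violates (O).

Hence no $(\times\alpha)$-valid schedule exists. ∎

### A.2 Proof of Theorem 7

**The construction.** Take grid nodes $(i,j)$ for $1\le i,j\le k$. The old next hop of $(i,j)$ is $(i,j+1)$, and its new next hop is $(i+1,j)$. The *right exits* $(i,k+1)$ and the *bottom exits* $(k+1,j)$ point to $t$ in both trees. For each $i$, a source $x_i$ of unit demand has old next hop $(i,1)$ and new next hop $(1,i)$. All capacities are 1.

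The instance is acyclic. Both trees are feasible, since $x_i$ uses row $i$ in $T_0$ and column $i$ in $T_1$.

**Progress in one round.** Order the nodes at which a route can enter the grid as $(k,1),\dots,(1,1),\dots,(1,k)$. Updating a source never moves its entry backwards in this order.

Fix a round of a $(\times\alpha)$-valid schedule. Let $D$ be the set of sources that use a right exit before the round and a bottom exit after it, and suppose that $D\ne\emptyset$. Choose $x\in D$ whose entry before the round comes last. Let $\pi$ be the part of its route *after* the round that lies in the grid.

Before the round, the route of each $y\in D$ enters the grid no later in the order than $\pi$ does. That route leaves on the right, while $\pi$ leaves at the bottom. By planarity, the two share a grid node.

Now perform exactly those updates of the round that concern nodes of $\pi$. The resulting configuration is reachable. In it, each $y\in D$ follows its earlier route until it first meets $\pi$, and then follows $\pi$. So one bottom exit has load at least $|D|$, which gives $|D|\le\alpha$.

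Every source starts at a right exit and ends at a bottom exit, so it belongs to $D$ in some round. Hence there are at least $k/\alpha$ rounds. ∎
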